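\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\e}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{A nonstandard limit law for the spectrum of empirical covariance matrices of bounded random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent copies of a random vector $X\in\CC^N$ with $|X|^2\le R$. Write $\Sigma=\EE XX^*$ and $\Sigma_n=n^{-1}\sum X_iX_i^*$. We show that $\Sigma_n-\Sigma$ is governed by the entropy balls of the functional Erd\H{o}s--R\'enyi laws. As $N\to\infty$, its spectrum lies in the interval obtained by reweighting the law of $X$ at an entropy cost of at most $(\log N)/n$, up to an error that is negligible, in probability, compared with the matrix Bernstein bound. If $X$ is isotropic and uniform on an orbit of a compact unitary group, and $n\ge N$, the spectrum fills that interval. This gives the exact limits of the extreme singular values of random Vandermonde matrices when $n\sim cN\log N$. We also prove, for all $n$ and $N\ge2$, that $\EE\|\Sigma_n-\Sigma\|$ is at most a universal constant times the length of the interval plus $\sqrt{R\|\Sigma\|/n}+R/n$, with no logarithmic factor. For the orbit laws and $n\ge N$, this is the exact order of the root mean square error.
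\end{abstract}

\section{Introduction and statement of the results}

Let $(X_i)_{i\ge1}$ be independent copies of a random vector $X$ with law $P$ on $\CC^N$, $N\ge2$. We study the matrices
$$\Sigma_n:=\frac1n\sum_{i=1}^nX_iX_i^*,\qquad \Sigma:=\EE XX^*\neq0,$$
under one of the following assumptions.
\begin{description}
\item[$(HR)$] $|X|^2\le R$ almost surely.
\item[$(HG)$] $\Sigma=\mathrm{Id}$ and $X=Ux_0$, where $x_0$ is fixed and $U$ is Haar distributed on a compact group of unitary matrices.
\end{description}
Assumption $(HG)$ implies $(HR)$ with $R=N$, and we then always take $R=N$. It holds when $X$ lists the values, at a uniform random point, of $N$ distinct characters of a compact abelian group, or of an orthonormal basis of a rotation invariant space of spherical polynomials. In these cases $\Sigma_n$ is the Gram matrix of least squares approximation from random points. We write $\la v,x\ra=v^*x$, $\|\cdot\|$ for the operator norm, $\Sp$ for the spectrum, and $\|A\|_p=(\EE\|A\|^p)^{1/p}$. We shall need the two conjugate functions
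$$h(t):=t\log t-t+1\quad(t\ge0),\qquad \psi(s):=e^s-1-s\quad(s\in\RR).$$

Rudelson \cite{Rud} proved that, for $\Sigma=\mathrm{Id}$ and $R=N$, the matrix $\Sigma_n$ is consistent as soon as $n/(N\log N)\to\infty$. The critical case is
\begin{description}
\item[$(HE)$] $N\to\infty$ and $n/(N\log N)\to c\in(0,\infty)$.
\end{description}
The standard tool there is the matrix Chernoff inequality \cite{AW,Tropp}, which underlies the stability theory of least squares \cite{CDL}. It has the following consequence.

\begin{theo}[Ahlswede, Winter, 2002; Tropp, 2012]\label{T1}
Assume $\Sigma=\mathrm{Id}$, $(HR)$ with $R=N$, and $(HE)$. Then every neighbourhood of $\{t\ge0:\ h(t)\le1/c\}$ contains $\Sp(\Sigma_n)$ with probability tending to one.
\end{theo}

This bound is attained by histograms, but it ignores the law of $X$. A finer answer is suggested by the theory of local empirical processes. If $X=(e^{2\pi ikZ})_{0\le k<N}$ and $v$ is proportional to a possible value of $X$, then $\la v,\Sigma_nv\ra$ is a Fej\'er kernel density estimator with bandwidth $1/N$, and $(HE)$ is the Erd\H{o}s--R\'enyi condition on that bandwidth. Under this condition, Deheuvels and Mason \cite{DM} and, in several variables, Varron \cite{Varron} showed that the local profiles of a sample cluster on, and fill, an entropy ball $\{g:\int h(g)\le \text{const}\}$. Hence kernel estimators are not uniformly consistent. Those proofs rest on a union bound over roughly $N$ windows. The spectrum of $\Sigma_n$ involves all unit vectors $v$, and a net of them has a size exponential in $N$. Our aim is to show that the same entropy ball nevertheless gives the answer.

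For a measurable $g\ge0$ and $a>0$, set
$$\Sigma(g):=\int g(x)\,xx^*\,dP(x),\qquad \Gamma_a:=\Big\{g\ge0:\ \int h(g)\,dP\le 1/a\Big\}.$$
For $u>0$, define
\begin{align}
E_\pm(u):=&\sup_{g\in\Gamma_{n/u}}\lmax\big(\pm(\Sigma(g)-\Sigma)\big)\nonumber\\
=&\sup_{|v|=1}\ \inf_{\theta>0}\ \frac1\theta\Big(\frac un+\EE\,\psi\big(\pm\theta|\la v,X\ra|^2\big)\Big).\label{dual}
\end{align}
The equality is proved in Lemma \ref{Ldual}. It shows that $E_\pm(u)$ is a scalar Chernoff bound, at level $e^{-u}$, in the worst \emph{fixed} direction. In particular it depends only on the one dimensional marginals of $X$. Finally put
$$J:=\big[-E_-(\log N),\,E_+(\log N)\big],\qquad b:=\sqrt{\frac{R\|\Sigma\|\log N}{n}}+\frac{R\log N}{n}.$$
The number $b$ is the order of the matrix Bernstein bound for $\|\Sigma_n-\Sigma\|$. It stays bounded under $(HG)$ and $(HE)$. Our first result is the spectral counterpart of the nonstandard functional law.

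\begin{theo}\label{T2}
Let $N\to\infty$, with $n$, $R$ and $P$ depending on $N$ in an arbitrary way. The following limits hold in probability.
\begin{align*}
&(i)\ \text{Under $(HG)$, if $n\ge N$:}&& b^{-1}\sup_{t\in J}\ \dist\big(t,\Sp(\Sigma_n-\Sigma)\big)\to0.\\
&(ii)\ \text{Under $(HR)$ alone:}&& b^{-1}\sup_{t\in\Sp(\Sigma_n-\Sigma)}\dist(t,J)\to0.
\end{align*}
\end{theo}

Theorem \ref{T2} gives exact constants when $J$ has a length of order $b$. Our second result covers all the other cases, up to universal constants. It shows that the logarithm in Rudelson's inequality is needed only inside the scalar quantity $E_+$.

\begin{theo}\label{T3}
There is a universal constant $C$ with the following properties.

\noindent$(i)$ Under $(HR)$, for every $n\ge1$ and every $p\ge\max\{2,\log(\tr\Sigma/\|\Sigma\|)\}$,
$$\|\Sigma_n-\Sigma\|_p\le C\Big(\sqrt{\frac{R\|\Sigma\|}{n}}+\frac Rn+E_+(p)\Big).$$
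$(ii)$ Under $(HG)$, for every $n\ge N$,
$$C^{-1}\le\frac{\|\Sigma_n-\mathrm{Id}\|_2}{\sqrt{N/n}+E_+(\log N)}\le C.$$
\end{theo}

We give three consequences. The first one identifies the limit spectrum for two families of random Vandermonde matrices.

\begin{coro}\label{C1}
Assume $(HE)$. In both cases below, $\Sp(\Sigma_n)$ converges in probability, for the Hausdorff distance, to an interval $[\lambda_-,\lambda_+]$.

\noindent$(a)$ Let $\Omega\subset\RR^d$ be a convex body of volume one, let $Z$ be uniform on $[0,1)^d$, and let $X=(e^{2\pi ik\cdot Z})_{k\in\ZZ^d\cap r\Omega}$, with $r\to\infty$. Then $\lambda_-$ and $\lambda_+$ are the infimum and the supremum of $\int_{\RR^d}g|F|^2$ under the constraints
$$g\ge0,\qquad\int_{\RR^d}h(g)\le1/c,\qquad\int_{\RR^d}|F|^2=1,\qquad\operatorname{supp}\widehat F\subset\Omega.$$
$(b)$ Let $(z_1,z_2)$ be uniform on the unit sphere of $\CC^2$, and let
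$$X=\sqrt N\Big(\tbinom{N-1}{k}^{1/2}z_1^kz_2^{N-1-k}\Big)_{0\le k<N}.$$
Then $\lambda_\pm=(e^{\theta_\pm}-1)/\theta_\pm$, where $\theta_-<0<\theta_+$ are the two solutions of $\int_0^1h(e^{\theta s})\,ds/s=1/c$.
\end{coro}

In case $(b)$ we have $\lambda_->0$ for every $c>0$, whereas Theorem \ref{T1} gives no lower bound when $c\le1$. The next corollary says exactly when a sample of order $N\log N$ is necessary.

\begin{coro}\label{C2}
Assume $(HG)$ and let $N\to\infty$. There is a sequence $n=o(N\log N)$ along which $\|\Sigma_n-\mathrm{Id}\|\to0$ in probability if and only if
$$\kappa:=N^{-1}\sup_{|v|=1}\EE|\la v,X\ra|^4\to0.$$
If $X$ lists a set $\Lambda$ of $N$ characters of a compact abelian group, this holds if and only if the equation $\chi_1\chi_2=\chi_3\chi_4$ has $o(N^3)$ solutions in $\Lambda^4$.
\end{coro}

\begin{coro}\label{C3}
Let $2<q\le4$ and $K\ge1$. If $\Sigma=\mathrm{Id}$, $|X|^2\le KN$ and $\sup_{|v|=1}\EE|\la v,X\ra|^q\le K$, then $\EE\|\Sigma_n-\mathrm{Id}\|\le C(q,K)\sqrt{N/n}$ for all $n\ge N$.
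\end{coro}

\begin{rem}\rm
The logarithm in Rudelson's theorem has been removed under various moment assumptions, notably in \cite{ALPT,SV,Tikh}. Tikhomirov \cite{Tikh} obtains the rate $\sqrt{N/n}$ of Corollary \ref{C3} when $q>4$, and the rate $(N/n)^{1-2/q}\log^4(n/N)$ when $2<q\le4$. The universality bounds of Brailovskaya and van Handel \cite{BrvH} have error terms that do not vanish under $(HE)$. The norm of random Vandermonde matrices with $n$ proportional to $N$ was studied by Tucci and Whiting \cite{TW}.

Bounds of the same shape as Theorem \ref{T3}, a variance term plus a moment of order $\log N$ in a fixed direction, appear for matrices with independent entries in Bandeira and van Handel \cite{BvH} and in Lata{\l}a and \'Swi\k{a}tkowski \cite{LSw}. The role of such weak parameters is also discussed in \cite{Tropp}. Extreme eigenvalues created by rare local configurations are known for critical random graphs \cite{ADK}.
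\end{rem}

\begin{rem}\rm
The idea of following a potential along rank one updates comes from \cite{BSS,SV}. Our potential differs from theirs. It is built from the spectral measures of individual vectors, and this is why one dimensional marginals suffice. In \S\ref{S5} we use a power iteration on subsamples, in the spirit of Oja's algorithm \cite{Oja}. The argument of \S\ref{S4} adapts the classical use of disjoint windows \cite{DM,Varron}.
\end{rem}

Some tools on Poisson sums are collected in \S\ref{S2}. In \S\ref{S3} we prove part (i) of Theorem \ref{T3}. Part (i) of Theorem \ref{T2} and part (ii) of Theorem \ref{T3} are proved in \S\ref{S4}, and part (ii) of Theorem \ref{T2} in \S\ref{S5}. The corollaries are derived in \S\ref{S6}. The letters $C,C_0,C_1,\ldots$ denote universal constants, and $C$ may change from line to line.

\section{Some tools on Poisson sums of rank one matrices}\label{S2}

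Assume $(HR)$. Put $x_i:=X_i/\sqrt R$, and let $\mu$ be $n$ times the law of $x_1$. This measure is carried by the unit ball. Set
$$S:=\int xx^*d\mu,\quad m:=\|S\|,\quad L:=\log N,\quad \beta:=\sqrt{mL}+L,\quad e_\pm:=\frac nRE_\pm.$$
Then $\beta=(n/R)b$ and $m\le n$. Let $\eta$ be a Poisson variable with mean $n$, independent of $(x_i)$. The points $x_1,\ldots,x_\eta$ form a Poisson process $\Pi$ with intensity $\mu$. We write
$$D^\circ:=\sum_{i=1}^nx_ix_i^*-S=\frac nR(\Sigma_n-\Sigma),\qquad D:=\sum_{x\in\Pi}xx^*-S,$$
and we call $D$ the compensated sum of $\Pi$. For $f\ge-1$ put $T_f:=\int f(x)xx^*d\mu$. With this notation,
$$e_\pm(u)=\sup\Big\{\lmax(\pm T_f):\ \int h(1+f)\,d\mu\le u\Big\}.$$

\subsection{The dual formula}

For a unit vector $v$, let $\Psi_v(\theta):=\int\psi(\theta|\la v,x\ra|^2)d\mu$. This is the logarithm of $\EE\exp(\theta\la v,Dv\ra)$.

\begin{lem}\label{Ldual}
We have $e_\pm(u)=\sup_{|v|=1}\inf_{\theta>0}(u+\Psi_v(\pm\theta))/\theta$. Moreover:
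\begin{itemize}
\item[$(a)$] $0\le e_-\le e_+$, $\ e_\pm(au)\le a\,e_\pm(u)$ for $a\ge1$, and $e_+(L)\le2\beta$;
\item[$(b)$] $\Psi_v\big(u/(2e_+(u))\big)\le u$ for every unit vector $v$;
\item[$(c)$] $\PP(\pm\la v,D'v\ra>e_\pm(u))\le e^{-u}$ for every unit vector $v$, whenever $D'$ is the compensated sum of a Poisson process with intensity at most $\mu$.
\end{itemize}
\end{lem}
\textbf{Proof}: Fix $v$ and a sign, and put $\tau(x)=\pm|\la v,x\ra|^2$. Young's inequality reads $\theta\tau f\le h(1+f)+\psi(\theta\tau)$, with equality for $1+f=e^{\theta\tau}$. Hence $\sup_f\int\tau f\,d\mu$ is at most the stated infimum, with equality if $\int h(e^{\theta\tau})d\mu=u$ for some $\theta>0$. If there is no such $\theta$, then $\tau\le0$ almost everywhere and $\mu(\tau<0)\le u$. In that case $f=-1_{\{\tau<0\}}$ is admissible and gives $\int|\tau|d\mu$, which is the limit of $(u+\Psi_v(\pm\theta))/\theta$ as $\theta\to\infty$. This proves the formula, and (\ref{dual}) follows by scaling.

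In $(a)$, the first two claims follow from the formula and from $0\le\psi(-s)\le\psi(s)$ for $s\ge0$. For the third, take $\theta=L/\beta\le1$ and use $\Psi_v(\theta)\le m\theta^2$.

For $(b)$, choose $\theta_v$ with $u+\Psi_v(\theta_v)\le2e_+(u)\theta_v$. Then $\theta:=u/(2e_+(u))\le\theta_v$, and convexity gives $\Psi_v(\theta)\le(\theta/\theta_v)\Psi_v(\theta_v)\le u$. Claim $(c)$ is Chernoff's inequality, since $\psi\ge0$. $\Box$

\subsection{Poissonisation}

We recall the matrix Bennett inequality (\cite{Tropp}, Theorem 6.1). If $Y_i$ are independent centred Hermitian $N\times N$ matrices with $\|Y_i\|\le1$ and $\|\sum\EE Y_i^2\|\le V$, then
$$\PP\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le2N\exp\big(-Vh(1+t/V)\big).$$
Suppose that $\|\sum\EE Y_i^2\|\le\gamma m$, and take $V=\gamma\beta^2/L$ and $t=a\beta$. Since $h(1+s)\ge\frac s2\log(1+s)$ and $\beta\ge L$, we get
\begin{equation}\label{Ben}
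\PP\Big(\Big\|\sum Y_i\Big\|>a\beta\Big)\le2N^{1-\frac a2\log(1+a/\gamma)}.
\end{equation}
By binomial approximation, (\ref{Ben}) also holds for the compensated sum of a Poisson process with intensity at most $\gamma\mu$.

\begin{lem}\label{Lpois}
We have $\|D^\circ\|_p\le2\|D\|_p$ for $p\ge1$, and $\|D\|_2\le3\|D^\circ\|_2+\sqrt m$. Moreover $\|D-D^\circ\|/\beta\to0$ in probability as $N\to\infty$, uniformly in $n$ and $P$.
\end{lem}
\textbf{Proof}: Realise $\Pi$ as $\{x_{ij}:\ i\le n,\ j\le\eta_i\}$, with independent copies $x_{ij}$ of $x_1$ and independent Poisson variables $\eta_i$ of mean one. The conditional expectation of $D$ given $(x_{i1})_{i\le n}$ is $(1-e^{-1})(\sum_ix_{i1}x_{i1}^*-S)$. The first claim follows by Jensen's inequality.

Now put $Y_i=x_ix_i^*-S/n$, so that $D=\sum_{i\le\eta}Y_i+(\eta-n)S/n$. The last term has $\|\cdot\|_2$ norm $m/\sqrt n\le\sqrt m$. Also $\|\sum_{i\le k}Y_i\|_2\le\lceil k/n\rceil\|D^\circ\|_2$ for every $k$. This gives the second claim.

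For the third, note that $\sqrt m=o(\beta)$. Fix $K$ and condition on a value of $\eta$ with $|\eta-n|\le K\sqrt n$. We must bound a sum of $|\eta-n|$ of the $Y_i$. For $n\ge n_0$ we use (\ref{Ben}) with $\gamma=K/\sqrt{n_0}$. For $n<n_0$ the norm of the sum is at most $K\sqrt{n_0}=o(\beta)$. It remains to let $N$, then $n_0$, then $K$ tend to infinity. $\Box$

\section{A moment inequality for the poissonised version of $\Sigma_n$}\label{S3}

\begin{propo}\label{P3}
If $p\ge4$ is a power of two, then
$$\EE\tr D^p\le\frac{\tr S}{m}\,\Big(C\big(1+\sqrt m+e_+(p)\big)\Big)^p.$$
\end{propo}

Part (i) of Theorem \ref{T3} follows at once. Indeed, we may round $p$ up to such a power by Lemma \ref{Ldual}$(a)$, we have $\tr S/m\le e^p$, and Lemma \ref{Lpois} transfers the bound to $D^\circ$. The proof of the proposition occupies the rest of this section.

\subsection{The potential}

Put $\ell_0:=C_*(1+\sqrt m+e_+(p))$, where $C_*\ge1$ is a large universal constant. No other constant of this section depends on $C_*$. For $x\ne0$ write $\hat x=x/|x|$. Let $\nu$ be the image of the measure $|x|^2d\mu(x)$ under $x\mapsto\hat x$. It has mass $\tr S$, and $\int yy^*d\nu(y)=S$.

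Let $\mathcal K:=\{2,4,8,\ldots,p\}$. For a Hermitian matrix $A$, a unit vector $y$ and $k\in\mathcal K$, define
$$s_k(y,A):=\ell_0^k+k^{3/2}\la y,A^ky\ra,\qquad \ell(y):=\max_{k\in\mathcal K}s_k(y,A)^{1/k}.$$
One may think of $\ell(y)$ as the spectral radius of $A$ seen from $y$. Our potential is
$$\Phi(A):=\sum_{k\in\mathcal K,\ k<p}\int s_k(y,A)^{p/k}d\nu(y)+\ell_0^p\tr S+p^{3/2}m\tr A^p.$$
Since $\int\la y,A^py\ra d\nu=\tr(SA^p)\le m\tr A^p$, we have
\begin{equation}\label{gauge}
\int\ell(y)^pd\nu(y)\le\Phi(A).
\end{equation}
We shall prove that every Hermitian matrix $A$ satisfies
\begin{equation}\label{gen}
\mathcal L\Phi(A):=\int\big[\Phi(A+xx^*)-\Phi(A)-\Phi'(A)(xx^*)\big]d\mu(x)\le Cp\,\Phi(A).
\end{equation}

This implies the proposition. Indeed, attach independent uniform times in $[0,1]$ to the points of $\Pi$, and let $D_t$ be the compensated sum of the points with time at most $t$. As $\Phi$ is a polynomial, $\frac d{dt}\EE\Phi(D_t)=\EE\mathcal L\Phi(D_t)$. Gronwall's lemma then gives
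$$p^{3/2}m\,\EE\tr D^p\le\EE\Phi(D_1)\le e^{Cp}\Phi(0)=e^{Cp}|\mathcal K|\,\ell_0^p\tr S.$$

\subsection{Two preliminary lemmas}

Fix $A$, and put $w_j:=(1+j)^{-3/2}$ for $j\ge0$. Splitting each convolution sum at its middle, we obtain
\begin{equation}\label{conv}
w*w\le Cw,\qquad w*\sqrt w\le C\sqrt w,\qquad(\sqrt w*\sqrt w)_{k-1}\le Ck^{-1/2}.
\end{equation}
The exponent $3/2$ is chosen so that $w$ is summable while $\sqrt w$ is not.

For a unit vector $y$ and $\ell\ge\ell(y)$, the sequence $j\mapsto\ell^{-j}\la y,|A|^jy\ra$ is convex. It equals $1$ at $j=0$ and is at most $k^{-3/2}$ at each $k\in\mathcal K$. Between two consecutive points of $\{0\}\cup\mathcal K$ it is bounded by the larger of its two end values. Therefore
\begin{equation}\label{mom}
\la y,|A|^jy\ra\le C_0\,\ell^jw_j,\qquad0\le j\le p.
\end{equation}

\begin{lem}\label{Lt}
Let $0<|x|\le1$ and $\ell\ge\ell(\hat x)$. Put $a_j=\la x,A^jx\ra$ and $t_j=\la x,(A+xx^*)^jx\ra$. Then, for $0\le j\le p$,
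$$|t_j|\le2C_0|x|^2\ell^jw_j,\qquad|t_j-a_j|\le C|x|^4\ell^{j-1}w_j.$$
\end{lem}
\textbf{Proof}: Expanding according to the first factor $xx^*$ gives $t_j-a_j=\sum_{i=0}^{j-1}a_it_{j-1-i}$. Suppose that the first bound holds for all indices smaller than $j$. Then (\ref{mom}) and (\ref{conv}) give the second bound at $j$. The first bound at $j$ follows, because $\ell\ge C_*$ is large. $\Box$

\medskip
Now fix $k\in\mathcal K$ with $k\le p/2$. Let $(\pi_j)_{0\le j<k}$ be the probability vector proportional to $(w_jw_{k-1-j})^{1/2}$. For a unit vector $y$, put $v_j(y)=A^jy/|A^jy|$, with $v_j(y)=y$ if $A^jy=0$. Define
$$\tau_y(x):=\sum_{j<k}\pi_j|\la v_j(y),x\ra|^2.$$
The unit vectors $v_j(y)$ do not depend on $x$. Hence
\begin{equation}\label{tau}
\int\tau_y\,d\mu=\int\tau_y\,d\nu\le m,\qquad\int\psi(\theta\tau_y)\,d\mu\le\sup_{|v|=1}\Psi_v(\theta),
\end{equation}
where the second inequality uses the convexity of $\psi$. Write
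$$\Delta:=s_k(y,A+xx^*)-s_k(y,A)=\Delta_1+\Delta_2,$$
where $\Delta_1$ is the part that is linear in $xx^*$.

\begin{lem}\label{LD}
Let $0<|x|\le1$, $|y|=1$ and $\ell=\max\{\ell(\hat x),\ell(y)\}$. Put $\tau=\min\{\tau_y(x),|x|^2\tau_{\hat x}(y)\}$. Then
$$|\Delta|\le C\ell^{k-1},\qquad|\Delta|\le Ck\ell^{k-1}\tau,\qquad|\Delta_2|\le Ck\ell^{k-2}\tau.$$
\end{lem}
\textbf{Proof}: Put $c_j=\la x,A^jy\ra$. Expanding according to the first and the last factor $xx^*$ gives
$$\Delta_1=k^{3/2}\sum_{i+j=k-1}\bar c_ic_j,\qquad\Delta_2=k^{3/2}\sum_{i+r+j=k-2}\bar c_i\,t_r\,c_j.$$
By the Cauchy--Schwarz inequality, $|c_j|^2\le\la\hat x,|A|^j\hat x\ra\la y,|A|^jy\ra$. So $|c_j|\le C_0\ell^jw_j$ by (\ref{mom}). Together with Lemma \ref{Lt} and $w*w\le Cw$, this proves the first bound.

Next put $\alpha_j=|\la v_j(y),x\ra|$, so that $|c_j|=|A^jy|\,\alpha_j$. Since $2j\le p$, (\ref{mom}) gives $|c_j|\le C\ell^j\sqrt{w_j}\,\alpha_j$. We use $\alpha_i\alpha_j\le(\alpha_i^2+\alpha_j^2)/2$, the symmetry in $i$ and $j$, Lemma \ref{Lt} and the last two bounds of (\ref{conv}). This yields
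$$|\Delta_1|+\ell|\Delta_2|\le Ck^{3/2}\ell^{k-1}\sum_{j<k}(w_jw_{k-1-j})^{1/2}\alpha_j^2\le Ck\ell^{k-1}\tau_y(x).$$
Finally, we also have $|c_j|=|A^j\hat x|\,\alpha_j'$ with $\alpha_j'=|x|\,|\la v_j(\hat x),y\ra|$. The same computation therefore holds with $|x|^2\tau_{\hat x}(y)$ in place of $\tau_y(x)$. $\Box$

\subsection{Verification of (\ref{gen})}

We begin with the trace term. Lemma \ref{Lt}, applied to the vectors $\sqrt s\,x$, shows that
\begin{align*}
&\tr(A+xx^*)^p-\tr A^p-p\la x,A^{p-1}x\ra\\
&\qquad=p\int_0^1\big\la x,\big((A+sxx^*)^{p-1}-A^{p-1}\big)x\big\ra\,ds\ \le\ Cp^{-1/2}|x|^2\ell(\hat x)^{p-2}.
\end{align*}
The contribution of this term to $\mathcal L\Phi(A)$ is thus at most $Cp\,m\,\ell_0^{-2}\int\ell(y)^pd\nu$. By (\ref{gauge}) and $\ell_0^2\ge m$, this is at most $Cp\,\Phi(A)$.

Now let $k\in\mathcal K$ with $k\le p/2$. Write $q=p/k$ and $s=s_k(y,A)$. The term of index $k$ contributes $\iint\rho_k\,d\mu(x)d\nu(y)$, where
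$$\rho_k:=\big[(s+\Delta)^q-s^q-qs^{q-1}\Delta\big]+qs^{q-1}\Delta_2.$$
Let $\ell$ and $\tau$ be as in Lemma \ref{LD}. We split the pairs $(x,y)$ into two classes.

\medskip\noindent\emph{Pairs with $s\ge\ell^k/2$.} By the binomial formula, the bracket is at most $s^q\psi(q|\Delta|/s)$. Hence Lemma \ref{LD} gives
$$\rho_k\le s^q\Big[\psi\Big(\frac{C_1p}{\ell_0}\,\tau_y(x)\Big)+\frac{Cp}{\ell_0^2}\,\tau_y(x)\Big].$$
Take $C_*\ge2C_1$, so that $C_1p/\ell_0\le p/(2e_+(p))$. By (\ref{tau}) and Lemma \ref{Ldual}$(b)$, the integral of the right side in $x$ is at most $Cp\,s^q$. Integrating in $y$ and summing over $k$, we obtain at most $Cp\,\Phi(A)$.

\medskip\noindent\emph{Pairs with $s<\ell^k/2$.} For $C_*$ large, the first bound of Lemma \ref{LD} gives $s+|\Delta|\le\frac34\ell^k$. The product of the first two bounds gives $\Delta^2\le Ck\ell^{2k-2}\tau$. By Taylor's formula,
\begin{align*}
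\rho_k&\le q^2\big(\tfrac34\ell^k\big)^{q-2}\Delta^2+q\big(\tfrac12\ell^k\big)^{q-1}|\Delta_2|\ \le\ Cp\,q\big(\tfrac34\big)^q\ell^{p-2}\tau\\
&\le Cp\,q\big(\tfrac34\big)^q\ell_0^{-2}\Big[\ell(y)^p\tau_y(x)+\ell(\hat x)^p|x|^2\tau_{\hat x}(y)\Big].
\end{align*}
We integrate the first term of the bracket in $x$ first, and the second term in $y$ first. By (\ref{tau}) and (\ref{gauge}), each double integral is at most $m\int\ell(y)^pd\nu\le\ell_0^2\Phi(A)$. Distinct values of $k$ give distinct integers $q$, and $\sum_qq(3/4)^q<\infty$. So these pairs also contribute at most $Cp\,\Phi(A)$ in total.

\medskip
This proves (\ref{gen}), and with it Proposition \ref{P3}. $\Box$

\section{Proof of part (i) of Theorem \ref{T2} and of part (ii) of Theorem \ref{T3}}\label{S4}

In this section we assume $(HG)$ and $n\ge N$. Thus $|x_i|=1$, $m=n/N\ge1$ and $S=m\,\mathrm{Id}$.

\begin{propo}\label{P4}
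For each $0<\e\le1/12$ there is $N(\e)$ with the following property. If $N\ge N(\e)$, $\omega\ge\max\{e_+(L),\e^{-4}\sqrt m\}$ and $t\in[-e_-(L),e_+(L)]$, then
$$\PP\big(\dist(t,\Sp D)\le6\e\omega\big)\ge1-3\e^2.$$
\end{propo}
\textbf{Proof}: Take a function that nearly attains $e_+(L)$ or $e_-(L)$, and multiply it by a suitable number in $[0,1]$. This gives $f_0\ge-1$ and a unit vector $v$ with
$$\int h(1+f_0)\,d\mu\le L,\qquad|T_{f_0}v-tv|\le\e\omega.$$
We first reduce its support. Put $f=(1-\e)f_01_H$, where $H=\{|f_0|>\e\omega/m\}$. Since $\|T_{f_0}\|\le\omega$ and $h$ is convex,
$$\|T_f-T_{f_0}\|\le2\e\omega,\qquad\int h(1+f)\,d\mu\le(1-\e)L.$$
On $H$ we have $|f_0|>m^{-1/2}$, and hence $|f_0|\le C\sqrt m\,h(1+f_0)$. Consequently
$$\int|f|\,d\mu\le CL\sqrt m,\qquad\mu(H)/n\le CL/N.$$

We now build many disjoint copies of $H$. Let $U_1,\ldots,U_M$ be independent Haar elements of the group, with $M=\lceil N^{1-\e/4}\rceil$. Set
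$$H_j=U_jH\setminus\bigcup_{i\ne j}U_iH,\qquad f_j=(f\circ U_j^{-1})1_{H_j},\qquad v_j=U_jv.$$
A given point of the orbit lies in $U_iH$ with probability $\mu(H)/n$. So the mean of $\int|f\circ U_j^{-1}-f_j|\,d\mu$ is at most $CL^2N^{-\e/4}\sqrt m$. For large $N$ we can therefore fix the $U_j$ in such a way that this integral is at most $\e\omega$ for at least $M/2$ indices. We keep only those indices. As $T_{f\circ U^{-1}}=UT_fU^*$, they satisfy
\begin{equation}\label{near}
|T_{f_j}v_j-tv_j|\le4\e\omega.
\end{equation}

Let $D_j$ be the compensated sum of $\Pi\cap H_j$. Consider the events
$$\mathcal A_j=\{|(D_j-T_{f_j})v_j|\le\e\omega\},\qquad\mathcal B_j=\{|(D-D_j)v_j|>\e\omega\}.$$
The $\mathcal A_j$ are mutually independent. For each $j$, the event $\mathcal B_j$ is independent of $\mathcal A_j$, and $\PP(\mathcal B_j)\le m/(\e\omega)^2\le\e^2$ by Chebyshev's inequality.

Let $\mathbb Q_j$ be the law of a Poisson process with intensity $(1+f_j)\mu$. Under $\mathbb Q_j$, the vector $(D_j-T_{f_j})v_j$ is centred, with second moment at most $m+\omega$. So $\mathbb Q_j(\mathcal A_j)\ge1-2\e^2$. The relative entropy of $\mathbb Q_j$ with respect to the law of $\Pi$ is $\int h(1+f_j)\,d\mu\le(1-\e)L$. The entropy inequality for the partition $\{\mathcal A_j,\mathcal A_j^c\}$ then gives
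$$\mathbb Q_j(\mathcal A_j)\log\big(1/\PP(\mathcal A_j)\big)\le(1-\e)L+\log2.$$
It follows that $\PP(\mathcal A_j)\ge N^{-1+\e/2}$ for large $N$.

Put $W=\sum_j1_{\mathcal A_j}$, so that $\EE W\ge N^{\e/4}/2$. The inequalities of Chebyshev and Markov give
$$\PP(W\le\EE W/2)\le4/\EE W,\qquad\PP\Big(\sum_j1_{\mathcal A_j\cap\mathcal B_j}\ge\EE W/2\Big)\le2\e^2.$$
So, for large $N$, some event $\mathcal A_j\setminus\mathcal B_j$ occurs with probability at least $1-3\e^2$. On that event, (\ref{near}) gives $|Dv_j-tv_j|\le6\e\omega$. $\Box$

\medskip\noindent
\textbf{Proof of part (i) of Theorem \ref{T2}}: By Lemma \ref{Ldual}$(a)$, the value $\omega=2\beta$ is admissible for all large $N$. Apply Proposition \ref{P4} to each point of an $\e\omega$-net of $[-e_-(L),e_+(L)]$ with at most $3/\e$ elements. With probability at least $1-9\e$, the whole interval lies within $14\e\beta$ of $\Sp D$. The Hausdorff distance between $\Sp D$ and $\Sp D^\circ$ is at most $\|D-D^\circ\|$. We conclude by Lemma \ref{Lpois}, since $\e$ is arbitrary. $\Box$

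\medskip\noindent
\textbf{Proof of part (ii) of Theorem \ref{T3}}: The upper bound follows from part (i) with $p=\max\{2,L\}\le3L$. For the lower bound, note first that
$$\|D^\circ\|_2^2\ge N^{-1}\EE\tr(D^\circ)^2=m(1-1/N)\ge m/2.$$
Take $\e=1/12$. If $N<N(\e)$ or $e_+(L)<\e^{-4}\sqrt m$, then $e_+(L)\le C\sqrt m$ and we are done. Otherwise apply Proposition \ref{P4} with $t=\omega=e_+(L)$. It gives $\|D\|_2\ge e_+(L)/4$. By Lemma \ref{Lpois}, $e_+(L)\le12\|D^\circ\|_2+4\sqrt m\le C\|D^\circ\|_2$. $\Box$

\section{Proof of part (ii) of Theorem \ref{T2}}\label{S5}

We now assume only $(HR)$. Fix a sign and $0<\e<1$, and put
$$B:=\pm D,\qquad\lambda_0:=e_\pm((1+\e)L)+5\e\beta.$$
For a unit vector $y$, let $\sigma_y$ be the spectral measure of $B$ at $y$, so that $\int\phi\,d\sigma_y=\la y,\phi(B)y\ra$. The proof has two steps. We first show that a fixed vector very rarely gives a sizeable weight to the eigenvalues above $\lambda_0$. We then deduce that there is no eigenvalue much above $\lambda_0$. All estimates are uniform in $n$ and $P$.

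\begin{lem}\label{L51}
For each $\delta>0$, if $N\ge N(\e,\delta)$, then
$$\sup_{|y|=1}\PP\big(\sigma_y([\lambda_0,\infty))\ge\delta\big)\le5N^{-1-\e}.$$
\end{lem}
\textbf{Proof}: By (\ref{Ben}), there is $C_2\ge1$ with $\PP(\|D\|>C_2\beta)\le N^{-3}$. Fix $y$ and put
$$\mathcal A=\{\|D\|\le C_2\beta,\ \sigma_y([\lambda_0,\infty))\ge\delta\},\qquad Q=\mathrm{Id}+\frac B{C_2\beta},\qquad z=Q^ky.$$
On $\mathcal A$ we have $0\le Q\le2\,\mathrm{Id}$, $0\le\lambda_0\le C_2\beta$ and $|z|^2\ge\delta$. The spectral measure of $B$ at $z/|z|$ gives to $(-\infty,\lambda_0-\e\beta)$ a mass of at most $\delta^{-1}(1-\e/(2C_2))^{2k}$. So we can fix $k=k(\e,\delta)$ such that
\begin{equation}\label{ray}
\la z,Bz\ra\ge(\lambda_0-2\e\beta)|z|^2\quad\text{on }\mathcal A.
\end{equation}

We shall recover $z$ from a small part of the sample. Attach to each point of $\Pi$ a sequence of $k$ independent Bernoulli marks with mean $\gamma$. Let $\Pi_j$ consist of the points whose $j$-th mark is $1$. Write $D=D'+D''$, where $D'$ is the compensated sum of $\bigcup_j\Pi_j$ and $D''$ is that of the remaining points. By (\ref{Ben}), we can fix $\gamma=\gamma(\e,\delta)>0$ so small that $\PP(\|D'\|>\e\beta)\le N^{-3}$. Define
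$$Q_j=\mathrm{Id}\pm\frac1{C_2\beta}\Big(\frac1\gamma\sum_{x\in\Pi_j}xx^*-S\Big),\qquad\tilde z=Q_k\cdots Q_1y,\qquad v=\frac{\tilde z}{|\tilde z|},$$
with $v=y$ if $\tilde z=0$.

Given $\Pi$, the $Q_j$ are independent with mean $Q$. On $\mathcal A$, every vector $\zeta$ satisfies
$$\EE\big(|(Q_j-Q)\zeta|^2\,\big|\,\Pi\big)\le\frac{\|S+D\|}{\gamma C_2^2\beta^2}|\zeta|^2\le\frac C{\gamma L}|\zeta|^2.$$
By induction on the number of factors, $\EE(|\tilde z-z|^2\,|\,\Pi)\le C(k,\gamma)/L$ on $\mathcal A$. We combine this with (\ref{ray}), $|z|^2\ge\delta$ and $\|B\|\le C_2\beta$. For large $N$, we obtain
$$\PP\big(\la v,Bv\ra\ge\lambda_0-3\e\beta\ \big|\ \Pi\big)\ge1/2\quad\text{on }\mathcal A.$$
On the other hand, $v$ is a function of $\Pi_1,\ldots,\Pi_k$, and is therefore independent of $D''$. By Lemma \ref{Ldual}$(c)$,
$$\tfrac12\PP(\mathcal A)\le\PP(\|D'\|>\e\beta)+\PP\big(\pm\la v,D''v\ra\ge\lambda_0-4\e\beta\big)\le N^{-3}+N^{-1-\e}.$$
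The lemma follows. $\Box$

\begin{lem}\label{L52}
For $N\ge N(\e)$, we have $\PP(\lmax(B)\ge\lambda_0+4\e\beta)\le C(\e)N^{-\e}$.
\end{lem}
\textbf{Proof}: Put $\theta=L/(\e\beta)\le1/\e$ and $\lambda_1=\lambda_0+\e\beta$. Define
$$Z=\tr e^{\theta B},\quad Z_0=N^3e^{\theta\lambda_1},\quad F(B)=\frac{e^{\theta B}}{\tr e^{\theta B}+Z_0},\quad W=\frac Z{Z+Z_0}.$$
Since $Z_0=e^{\theta(\lambda_0+4\e\beta)}$, we have $W\ge1/2$ on the event of the lemma. It is thus enough to bound $\EE W$.

The Mecke formula (\cite{LP}, Theorem 4.1) states that $\EE\sum_{x\in\Pi}\phi(x,\Pi)=\int\EE\phi(x,\Pi+\delta_x)d\mu(x)$. It gives
\begin{equation}\label{mecke}
\EE\tr(BF(B))=\pm\int\EE\big\la x,\big(F(B\pm xx^*)-F(B)\big)x\big\ra\,d\mu(x).
\end{equation}
For every real $s$ we have $(\e\beta-s)e^{\theta s}\le\theta^{-1}e^{\theta\e\beta}$. Summing over the eigenvalues of $B$, we get, for $L\ge1$,
\begin{equation}\label{low}
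\tr(BF(B))\ge\e\beta\,(W-N^{-2}).
\end{equation}

We now bound the right side of (\ref{mecke}). Fix $x\ne0$, and put $a(s)=\la x,e^{sB}x\ra$ and $\tilde a(s)=\la x,e^{s(B\pm xx^*)}x\ra$. The trace of $e^{\theta B}$ is increasing in $B$. So, for both signs,
$$\pm\big\la x,\big(F(B\pm xx^*)-F(B)\big)x\big\ra\le\frac{|\tilde a(\theta)-a(\theta)|}{Z+Z_0}.$$
Duhamel's formula reads $\tilde a(s)=a(s)\pm\int_0^sa(s-r)\tilde a(r)\,dr$. By H\"older's inequality and $|x|\le1$, we have $a(s-r)a(r)\le a(s)$. Gronwall's lemma, applied to $\tilde a/a$, gives $\tilde a(s)\le e^sa(s)$. Therefore
\begin{align*}
|\tilde a(\theta)-a(\theta)|&\le e^\theta\int_0^\theta a(\theta-r)a(r)\,dr\\
&=e^\theta|x|^4\iint\frac{e^{\theta s}-e^{\theta t}}{s-t}\,d\sigma_{\hat x}(t)\,d\sigma_{\hat x}(s)\\
&\le2e^\theta|x|^2\int e^{\theta s}\Big(\int_{t\le s}\min\Big\{\theta,\frac1{s-t}\Big\}d\sigma_{\hat x}(t)\Big)d\sigma_{\hat x}(s).
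\end{align*}
The inner integral is always at most $\theta$. If $\sigma_{\hat x}([\lambda_0,\infty))<\delta$ and $s\ge\lambda_1$, it is at most $\theta\delta+1/(\e\beta)=\theta(\delta+1/L)$. Since $a(\theta)\le|x|^2Z$, we obtain
$$\frac{|\tilde a(\theta)-a(\theta)|}{Z+Z_0}\le2\theta e^\theta\Big[\Big(\delta+\frac1L\Big)\frac{a(\theta)}{Z+Z_0}+\frac{|x|^2}{N^3}+|x|^21_{\{\sigma_{\hat x}([\lambda_0,\infty))\ge\delta\}}\Big].$$
We have $\int a(\theta)\,d\mu\le mZ$, $\int|x|^2d\mu\le mN$ and $m\theta\le\beta/\e$. Hence (\ref{mecke}), (\ref{low}) and Lemma \ref{L51} give, with $K=2e^{1/\e}/\e^2$,
$$\EE W-N^{-2}\le K\big[(\delta+1/L)\,\EE W+N^{-2}+5N^{-\e}\big].$$
Choose $\delta=1/(4K)$ and take $L\ge4K$. Then $\EE W\le C(\e)N^{-\e}$. $\Box$

\medskip\noindent
\textbf{End of the proof of part (ii) of Theorem \ref{T2}}: By Lemma \ref{Ldual}$(a)$, we have $\lambda_0+4\e\beta\le e_\pm(L)+11\e\beta$. We apply Lemma \ref{L52} with both signs. With probability tending to one,
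$$\Sp D\subset\big[-e_-(L)-11\e\beta,\ e_+(L)+11\e\beta\big].$$
We pass from $D$ to $D^\circ$ by Lemma \ref{Lpois}, and let $\e\to0$. $\Box$

\section{Proofs of the corollaries}\label{S6}

\textbf{Proof of Corollary \ref{C1}}: Both laws satisfy $(HG)$; the groups are a torus and the image of $SU(2)$ in its irreducible representation of dimension $N$. By Theorem \ref{T2}, it is enough to find the limits of $E_\pm(L)$.

$(a)$ Let $M_\pm(u)$ be the supremum of $\pm\int_{\RR^d}f|F|^2$ over $\int h(1+f)\le u$ and over the functions $F$ of the statement. It is finite, by Young's inequality and $|F|\le1$. It is increasing in $u$, and the convexity of $h$ gives $M_\pm(au)\le aM_\pm(u)$ for $a\ge1$. So it is continuous. After a dilation, $E_\pm(L)$ is the same supremum on the torus $\mathbb T_r=\RR^d/r\ZZ^d$, with frequencies in $\Omega\cap r^{-1}\ZZ^d$ and with $u=u_r:=r^dL/n$. Note that $u_r\to1/c$.

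For the lower bound, it suffices to consider $f$ bounded with compact support and $\int h(1+f)<1/c$, and $F$ with $\widehat F$ smooth. The periodisation $\sum_{j\in\ZZ^d}F(\cdot+rj)$ has its frequencies in $\Omega\cap r^{-1}\ZZ^d$. It tends to $F$ locally uniformly, and its norm in $L^2(\mathbb T_r)$ tends to one. Hence $\liminf E_\pm(L)\ge M_\pm(1/c)$.

For the upper bound, fix $\e>0$ and a function $\phi$ with $\int|\phi|^2=1$ and $\operatorname{supp}\widehat\phi\subset\e\Omega$. Let $(f,F)$ be admissible on $\mathbb T_r$, and view both as periodic functions. Put $V_r=[-r/2,r/2)^d$, $F_a=F\phi(\cdot-a)$ and $f_a=f1_{a+V_r}$. The spectrum of $F_a$ lies in $(1+\e)\Omega$. By dilation,
$$\pm\int_{\RR^d}f_a|F_a|^2\le M_\pm\big((1+\e)^du_r\big)\int_{\RR^d}|F_a|^2.$$
Integrating over $a\in V_r$ gives
$$\pm\int_{\mathbb T_r}f|F|^2\ \int_{V_r}|\phi|^2\le M_\pm\big((1+\e)^du_r\big).$$
We let $r\to\infty$ and then $\e\to0$. Thus $E_\pm(L)\to M_\pm(1/c)$.

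$(b)$ Lieb and Solovej \cite{LS} proved that, for this law and any convex function $\phi$ on $[0,1]$, the quantity $\EE\phi(|\la v,X\ra|^2/N)$ is maximal over unit vectors at $v=(0,\ldots,0,1)$. For that vector, $|\la v,X\ra|^2/N=|z_1|^{2(N-1)}$, and $|z_1|^2$ is uniform on $[0,1]$. By (\ref{dual}),
$$E_\pm(L)=\inf_{\theta>0}\frac1\theta\Big(\frac{NL}n+N\int_0^1\psi(\pm\theta s^{N-1})\,ds\Big).$$
The function to be minimised is convex in $1/\theta$. It converges pointwise to $(1/c+\Psi(\pm\theta))/\theta$, where $\Psi(\theta)=\int_0^1\psi(\theta s)\,ds/s$. Now $\theta\Psi'(\theta)-\Psi(\theta)=\int_0^1h(e^{\theta s})\,ds/s$ increases strictly from $0$ to $\infty$ with $|\theta|$ on each half line. So the limit function has the unique minimiser $|\theta_\pm|$, and the infima converge. We obtain $1\pm E_\pm(L)\to1+\Psi'(\theta_\pm)=(e^{\theta_\pm}-1)/\theta_\pm$. $\Box$

\medskip\noindent
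\textbf{Proof of Corollary \ref{C2}}: Put $\tau=|\la v,X\ra|^2/N\le1$, so that $\kappa=\sup_vN\EE\tau^2\le1$. Since $\psi(\theta\tau)\le\tau^2\psi(\theta)$, formula (\ref{dual}) gives
$$E_+(L)\le\theta^{-1}\big(NL/n+\kappa\psi(\theta)\big).$$
If $\kappa\to0$, let $\theta\to\infty$ so slowly that $\theta\le L$ and $\kappa\psi(\theta)\to0$. Take $n=\lceil NL/\sqrt\theta\rceil$. Theorem \ref{T3} then gives $\|\Sigma_n-\mathrm{Id}\|_2\to0$.

Conversely, suppose that $\|\Sigma_n-\mathrm{Id}\|\to0$ in probability, with $n\le NL$. Then $n\ge N$ for large $N$, since otherwise $\Sigma_n$ is singular. The two parts of Theorem \ref{T3} give $\|\Sigma_n-\mathrm{Id}\|_4\le C\|\Sigma_n-\mathrm{Id}\|_2$. By the Paley--Zygmund inequality, $\|\Sigma_n-\mathrm{Id}\|_2\to0$, and hence $E_+(L)\to0$. But $g=1+\tau$ satisfies $\int h(g)dP\le\EE\tau^2\le1/N\le L/n$. Therefore $\kappa\le E_+(L)\to0$.

Finally, let $X$ list a set $\Lambda$ of characters, and let $\alpha N^3$ be the number of solutions of $\chi_1\chi_2=\chi_3\chi_4$. A vector $v$ with equal coordinates shows that $\kappa\ge\alpha$. In the other direction, fix $K>0$ and split a unit vector as $v=v'+v''$, where $v'$ retains the coordinates of squared modulus larger than $K/N$. There are at most $N/K$ of them, so $|\la v',X\ra|^2\le N/K$ and $\EE|\la v',X\ra|^4\le N/K$. Expanding the fourth power gives $\EE|\la v'',X\ra|^4\le K^2\alpha N$. Thus $\kappa\le8(1/K+K^2\alpha)$ for every $K$. $\Box$

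\medskip\noindent
\textbf{Proof of Corollary \ref{C3}}: Put $a=q/2-1$ and $\xi=|\la v,X\ra|^2$. Then $\EE\xi^2\le K(KN)^{1-a}$. In (\ref{dual}), take $\theta=aL/(2K\sqrt{Nn})$, so that $\theta\xi\le aL/2$. Since $\psi(s)\le s^2e^s$ for $s\ge0$, we get
$$E_+(L)\le\frac L{n\theta}+\theta N^{a/2}K(KN)^{1-a}\le\Big(\frac{2K}a+KLN^{-a/2}\Big)\sqrt{\frac Nn}.$$
We conclude by part (i) of Theorem \ref{T3}, with $R=KN$ and $p=\max\{2,L\}\le3L$. $\Box$

\begin{thebibliography}{99}
\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23, 2010.
\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem{ADK} J. Alt, R. Ducatez and A. Knowles. Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs. \emph{Ann. Probab.} 49, 2021.
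\bibitem{BvH} A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{BrvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem{CDL} A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.
\bibitem{DM} P. Deheuvels and D. M. Mason. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. \emph{Ann. Probab.} 20, 1992.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LSw} R. Lata{\l}a and W. \'Swi\k{a}tkowski. Norms of randomized circulant matrices. \emph{Electron. J. Probab.} 27, 2022.
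\bibitem{LS} E. H. Lieb and J. P. Solovej. Proof of an entropy conjecture for Bloch coherent spin states and its generalizations. \emph{Acta Math.} 212, 2014.
\bibitem{Oja} E. Oja. A simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.} 15, 1982.
\bibitem{Rud} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164, 1999.
\bibitem{SV} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 2013.
\bibitem{Tikh} K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{TW} G. Tucci and P. Whiting. Eigenvalue results for large scale random Vandermonde matrices with unit complex entries. \emph{IEEE Trans. Inform. Theory} 57, 2011.
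\bibitem{Varron} D. Varron. A nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function. arXiv preprint, 2012.
\end{thebibliography}

\end{document}
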